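# The Optimal Rate of Bootstrapping with Frozen Targets over Realizable Nonconvex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Target Network turns value learning into a sequence of supervised problems. On-policy, each of them shrinks the error by the discount factor $\gamma$, provided that the function class is convex and contains the value function. Neural networks, however, do not form a convex class. In this work, we determine the best worst-case rate when the class is only assumed to contain the value function. We consider methods that hold a large buffer of independent transitions and access the class through a black-box oracle, which minimizes a loss whose bootstrap targets are frozen.

On-policy, the optimal rate per oracle call is exactly $2\gamma/(1+\gamma^2)$, so nonconvexity squares the effective horizon. This rate is attained by an averaged target combined with Functional Regularization of *negative* weight. No method in this model has a better rate, even if it is adaptive, randomized and free to use any loss. These results are a case of a general law. If the numerical range of the discounted transition operator lies in a known convex set to the left of $1$, whose classical rate for linear classes is $\lambda$, then the optimal rate for arbitrary realizable classes is $2\lambda/(1+\lambda^2)$. For reversible on-policy problems it equals $\gamma$.

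## 1 Introduction

Most deep Reinforcement Learning (RL) algorithms learn a value function by bootstrapping: a network is trained on labels computed from its own predictions at the next state. A *Target Network* (TN) (Mnih et al., 2015) freezes these predictions for a while, so that training becomes a sequence of supervised problems. It is natural to ask which supervised problems should be posed, and how many are needed.

Piché et al. (2023) showed, for linear function approximation, that a TN acts as an implicit regularizer whose weight is tied to $\gamma$. They proposed to replace it with *Functional Regularization* (FR), an explicit penalty of weight $\kappa\ge0$ on the distance to a lagging network. Both losses are defined in function space and are meant for neural networks. The usual argument for the convergence of repeated regressions, however, needs the class to be convex or to be nearly closed under the Bellman operator.

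In this work, we drop both assumptions and identify the best possible rate. The price of nonconvexity is large. On-policy with $\gamma=0.99$, a convex class needs about 100 regressions to divide the error by $e$. In the worst case over realizable classes, each such reduction asymptotically costs about 19,800. The optimal on-policy method uses a TN and FR together, with $\kappa$ close to $-1$ at long horizons.

**Contributions:**

1. An averaged target with FR weight $\kappa=-2\gamma^2/(1+\gamma^2)$ converges on-policy at rate $2\gamma/(1+\gamma^2)$ for every realizable class, given exact regressions.
   **Evidence:** Theorem 3.2 and its proof in Appendix A.2.
2. For every convex bound on the numerical range that lies to the left of $1$, an explicit least-squares method attains the rate $2\lambda/(1+\lambda^2)$ for every realizable class.
   **Evidence:** Theorem 3.3 and its proof in Appendix A.3.
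3. These rates are worst-case optimal among all black-box methods with frozen targets and independent transitions, whatever losses they use.
   **Evidence:** Theorem 3.4, Corollary 3.5 and their proofs in Appendices A.4 and A.5.

## 2 Background

**Preliminaries.** We fix a Markov Decision Process (MDP), a policy $\pi$ and a discount factor $\gamma\in(0,1)$. A transition $(x,r,x')$ consists of a state-action pair $x$ drawn from a distribution $D$, a reward, and the next pair under $\pi$. We write $R$ for the mean reward, $P^\pi$ for the transition operator, and
$$\mathcal TQ=R+\gamma P^\pi Q$$
for the Bellman operator, whose fixed point is $Q^\pi$. Norms and inner products of functions are those of $L^2(D)$, conjugate-linear in the first argument. The problem is *on-policy* if $D$ is stationary for $P^\pi$, in which case $\|P^\pi\|\le1$. It is *reversible* if, in addition, $P^\pi$ is self-adjoint.

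**Function approximation.** The class $\mathcal F$ is any set of real functions, which we call networks. It is *realizable* if $Q^\pi\in\mathcal F$. We assume that $r$, $Q(x)$ and $Q(x')$ have finite second moments for $Q\in\mathcal F\cup\{Q^\pi\}$. The *numerical range* of the problem is
$$W=\big\{\langle Q,\gamma P^\pi Q\rangle:\ Q\in\operatorname{span}_{\mathbb C}(\mathcal F\cup\{Q^\pi\}),\ \|Q\|=1\big\}.$$
It lies in the disk $\{|\mu|\le\gamma\}$ for on-policy problems, and in $[-\gamma,\gamma]$ for reversible ones.

**The rate for linear classes.** We call $\Sigma\subset\{\operatorname{Re}\mu<1\}$ *admissible* if it is compact, convex, symmetric about the real axis, and has more than one point. Let $\psi$ be the conformal map from $\{|\xi|>1\}$ onto $\mathbb C\setminus\Sigma$ such that $\psi(\xi)/\xi$ has a positive limit at infinity. It commutes with conjugation and maps $(1,\infty)$ onto the real points to the right of $\Sigma$. We define $\lambda,\rho\in(0,1)$ by
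$$\psi(1/\lambda)=1,\qquad \rho=\frac{2\lambda}{1+\lambda^2}.\tag{1}$$
If $\mathcal F$ is a realizable linear space and $W\subset\Sigma$, polynomial iterations reach relative error $O(\lambda^N)$ after $N$ regressions (Eiermann, 1993; Beckermann, 2005). We use this fact only for comparison.

**Frozen-target methods.** Let $(x_i,r_i,x_i')_{i\le n}$ be a buffer of independent transitions. An *$N$-round frozen-target method* first observes the rewards. In round $t$ it chooses a loss $L_t:\mathbb R^n\to\mathbb R$, and an oracle returns
$$Q_t\in\operatorname*{arg\,min}_{Q\in\mathcal F}\ L_t\big(Q(x_1),\dots,Q(x_n)\big),$$
breaking ties by a fixed order on $\mathcal F$. The method then observes all the values $Q_t(x_i)$ and $Q_t(x_i')$. It has no other access to the states. Finally it outputs predictions $\hat y\in\mathbb R^n$, whose error is
$$\operatorname{err}=\Big(\frac1n\sum_i\big(\hat y_i-Q^\pi(x_i)\big)^2\Big)^{1/2}.$$
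The losses and the output may be arbitrary measurable functions of the past observations and of a random seed. This allows any number of lagging networks, prioritized weights, Huber losses, and any functional regularizer evaluated at the $x_i$.

## 3 Optimal Bootstrapping without Convexity

We first describe the algorithms with exact expectations, and return to the buffer in Section 3.3.

### 3.1 Understanding why lagging networks stall

Suppose that the current network equals the lagging network $\bar Q$. With the bootstrap target held fixed, the FR loss of a candidate $Q$ is
$$\tfrac12\|\mathcal T\bar Q-Q\|^2+\tfrac\kappa2\|Q-\bar Q\|^2=\text{const}+\underbrace{\langle Q-\bar Q,\bar Q-\mathcal T\bar Q\rangle}_{\text{learning signal}}+\underbrace{\tfrac{1+\kappa}2\|Q-\bar Q\|^2}_{\text{cost of moving}}.\tag{2}$$
The TN loss is the case $\kappa=0$. In a convex class one can take a short step toward $Q^\pi$, for which the quadratic term is negligible. A nonconvex class may offer only long steps.

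**Proposition 3.1 (TN and FR can stall).** *In any MDP, let $\mathcal F=\{Q^\pi,Q^\pi+c\}$ for a constant $c\neq0$, and let $\bar Q=Q^\pi+c$. If $\kappa>1-2\gamma$, then $\bar Q$ is the unique minimizer of (2) over $\mathcal F$.*

*Proof.* Moving from $\bar Q$ to $Q^\pi$ changes the loss by $c^2\big(\tfrac{1+\kappa}2-(1-\gamma)\big)>0$. ∎

For $\gamma>1/2$, every weight $\kappa\ge0$ can therefore stay at an arbitrarily large error, even with a perfect optimizer. To escape, the regularizer must cancel most of the cost of moving.

### 3.2 Introducing Repulsive Functional Regularization

We maintain two averages in function space, an anchor $\bar Q_k$ and a target $Y_k$. Given $\tau\in(0,1)$, we set $\kappa=-(1-\tau)$, $\bar Q_0=0$ and $Y_0=\tau\mathcal T\bar Q_0$. In round $k\ge1$ we train $Q_k\in\mathcal F$ on the loss
$$\ell_k(Q)=\tfrac12\|Y_{k-1}-Q\|^2+\tfrac\kappa2\|Q-\bar Q_{k-1}\|^2,\tag{3}$$
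and then update
$$\bar Q_k=(1-\tau)\bar Q_{k-1}+\tau Q_k,\qquad Y_k=(1-\tau)Y_{k-1}+\tau\,\mathcal T\bar Q_k.\tag{4}$$
Since $\kappa>-1$, minimizing (3) is ordinary least squares with the label $(Y_{k-1}+\kappa\bar Q_{k-1})/\tau$.

**Theorem 3.2 (Convergence of Repulsive FR).** *Let $\mathcal T$ be any operator, and let $Q^\circ\in\mathcal F$ and $c\in(0,1)$ satisfy $\|\mathcal TQ-Q^\circ\|\le c\|Q-Q^\circ\|$ on the convex hull of $\mathcal F\cup\{0\}$. Set*
$$\tau=\frac{1-c^2}{1+c^2},\qquad\rho=\frac{2c}{1+c^2}.$$
*If $\ell_k(Q_k)\le\ell_k(Q^\circ)$ in every round, then for all $N\ge1$,*
$$\|Y_N-Q^\circ\|\le\rho^{N+1}\|Q^\circ\|,\qquad\|\bar Q_N-Q^\circ\|\le\sqrt2\,\rho^N\|Q^\circ\|,\qquad\|Q_N-Q^\circ\|\le\frac2\tau\,\rho^N\|Q^\circ\|.$$

*Proof.* See Appendix A.2. ∎

On-policy, the theorem applies with $c=\gamma$ and $Q^\circ=Q^\pi$. The optimizer need not find a global minimum. It only has to match the loss of the true value function.

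### 3.3 The optimal rate of frozen-target methods

The on-policy algorithm belongs to a family with one member for each admissible set.

**Theorem 3.3 (The rate $\rho$ is attainable).** *Let $\Sigma$ be admissible, with $\rho$ as in (1). There are absolutely summable real sequences $(a_j)$ and $(b_j)$, depending only on $\Sigma$, with the following property. Suppose that $W\subset\Sigma$. Set $Q_k=0$ for $k\le0$. For $k\ge1$, let*
$$y_k=\sum_{j\ge1}\big(a_jQ_{k-j}+b_j\mathcal TQ_{k-j}\big),\tag{5}$$
*and let $Q_k\in\mathcal F$ satisfy $\|Q_k-y_k\|^2\le\|Q^\pi-y_k\|^2+\varepsilon^2$, where $\varepsilon\ge0$. Then for all $N\ge1$,*
$$\|Q_N-Q^\pi\|\le\frac{33N^{3/2}}{1-\rho}\,\rho^N\|Q^\pi\|+5\varepsilon\sqrt{\frac N{1-\rho}}.$$

*Proof.* See Appendix A.3, where the coefficients are given explicitly. ∎

Exact least squares over a realizable class gives $\varepsilon=0$. The method (5) is very restricted, since it uses only the square loss and fixed coefficients. Our main result is that nothing more elaborate improves its rate.

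**Theorem 3.4 (The rate $\rho$ cannot be improved).** *Let $\Sigma$ be admissible, let $\gamma,\delta\in(0,1)$, and let $N\ge1$. There exist an integer $n_0$ and a problem with discount $\gamma$, a finite ordered realizable class, $W\subset\Sigma$ and $\|Q^\pi\|>0$, such that the following holds. For every $n\ge n_0$, every $N$-round frozen-target method has*
$$\operatorname{err}\ge\tfrac12\,\rho^{N+1}\|Q^\pi\|$$
*with probability at least $1-\delta$. The problem is on-policy if $\Sigma\subset\{|\mu|\le\gamma\}$, and reversible if $\Sigma\subset[-\gamma,\gamma]$.*

*Proof.* See Appendix A.4. ∎

The hard class is arranged in levels that approach $Q^\pi$. Given everything seen before round $t$, the prediction vectors of $Q^\pi$ and of all networks at levels $t$ and beyond have the same distribution. No loss can favor the deeper ones, and level $t$ is so much more numerous that it crowds them out. The dynamics are chosen so that the next-state values of the winner reveal only one further coordinate of $Q^\pi$.

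The class does not depend on $n$, so the bound persists however much data is collected.

Let $E_N(\Sigma)$ be the infimum of the numbers $E$ for which some $N$-round method has the following guarantee: on every problem with a finite realizable class and $W\subset\Sigma$, we have $\operatorname{err}\le E\|Q^\pi\|$ with probability tending to one as $n\to\infty$.

**Corollary 3.5 (The price of nonconvexity).** *For every admissible $\Sigma$,*
$$\tfrac12\rho^{N+1}\le E_N(\Sigma)\le\frac{33N^{3/2}}{1-\rho}\rho^N,\qquad\text{and hence}\qquad\boxed{\lim_{N\to\infty}E_N(\Sigma)^{1/N}=\frac{2\lambda}{1+\lambda^2}.}$$
*Over on-policy problems with discount $\gamma$, the corresponding quantity lies between $\frac12\rho^{N+1}$ and $\sqrt2\rho^N$, with $\rho=2\gamma/(1+\gamma^2)$. Over reversible problems, its $N$-th root tends to $\gamma$.*

*Proof.* See Appendix A.5. ∎

Writing $\lambda=e^{-g}$, the law reads $\rho=1/\cosh g$. For small $g$, a horizon of $1/g$ rounds becomes a horizon of about $2/g^2$ rounds.

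**Connection to boosting:** Minimizing (3) selects the network that brings the new average $\bar Q_k$ closest to $Y_{k-1}$. This is a relaxed greedy step (Jones, 1992), and a loss of the same form appears in negative correlation learning (Liu & Yao, 1999). The standard analysis of such steps uses a fixed target in the convex hull of a bounded class and gives a sublinear rate. Here the target moves and the class may be unbounded. Realizability gives a linear rate, and one greedy step per backup is already rate-optimal.

### 3.4 From policy evaluation to control

On a fixed buffer, the averages in (4) are needed only at the stored transitions, so no past network has to be kept.

> **Algorithm 1: Fitted evaluation with Repulsive FR**
>
> 1. Set $\tau=(1-\gamma^2)/(1+\gamma^2)$. For each transition set $\bar q_i=\bar q_i'=0$ and $Y_i=\tau r_i$.
> 2. For $k=1,\dots,N$:
>    - Fit $Q\in\mathcal F$ by least squares to the labels $\bar q_i+(Y_i-\bar q_i)/\tau$ at the points $x_i$.
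>    - Set $\bar q_i\leftarrow(1-\tau)\bar q_i+\tau Q(x_i)$ and $\bar q_i'\leftarrow(1-\tau)\bar q_i'+\tau Q(x_i')$.
>    - Set $Y_i\leftarrow(1-\tau)Y_i+\tau(r_i+\gamma\bar q_i')$.
> 3. Return the predictions $(\bar q_i)$ and the last network $Q$.

Theorem 3.2 does not require $\mathcal T$ to be affine. It therefore covers optimal stopping at every discount, because that operator is a $\gamma$-contraction in the stationary norm (Tsitsiklis & Van Roy, 1999).

It also covers Q-learning when $D$ is stationary for a behavior policy that gives every action probability at least $\nu>\gamma^2$. Indeed, $|\max_aQ-\max_aQ'|^2\le\sum_a|Q-Q'|^2$ at each state, which yields $c=\gamma/\sqrt\nu$.

## 4 Examples

We now specialize the general law. The coefficients below are derived at the end of Appendix A.3.

| Problems | Rate $\lambda$, linear classes | Optimal rate $\rho$, arbitrary realizable classes | Rounds per factor $e$ at $\gamma=0.99$ |
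|---|---|---|---|
| On-policy | $\gamma$ | $2\gamma/(1+\gamma^2)$ | about 100, against about 19,800 |
| Reversible | $\gamma/(1+\sqrt{1-\gamma^2})$ | $\gamma$ | about 7, against about 100 |

### 4.1 On-policy evaluation

For the disk of radius $\gamma$ we have $\psi(\xi)=\gamma\xi$. With $\tau$ as in Algorithm 1, the coefficients are
$$a_j=-(1-\tau)^j,\qquad b_j=\tau j(1-\tau)^{j-1}.$$
Up to the initial value of $Y$, these are the labels of Repulsive FR. The general construction thus produces the negative weight and the two averages.

### 4.2 Reversible chains

For $\Sigma=[-\gamma,\gamma]$ we have $\psi(\xi)=\gamma(\xi+1/\xi)/2$, and (5) becomes
$$y_k=\mathcal TQ_{k-1}+\gamma^2\,(y_{k-2}-Q_{k-2}),\qquad y_{-1}=y_0=\frac R{1-\gamma^2}.$$
This is the usual TN label plus a multiple of the fitting residual from two rounds earlier. The correction restores the rate of exact value iteration for every realizable class. By Theorem 3.4, no acceleration beyond that rate is possible in the worst case.

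### 4.3 Off-policy evaluation

Consider a finite MDP in which $D$ has full support, and view $D$ as a diagonal matrix. The numerical range of $\gamma P^\pi$ over all functions lies in an admissible set exactly when $D(I-\gamma P^\pi)$ has a positive definite symmetric part. This is the standard condition under which linear TD(0), with a small step size, is stable for all linearly independent features. Under the same condition, Theorem 3.3 gives linear convergence for every realizable nonlinear class.

## 5 Related work

Tsitsiklis & Van Roy (1997) proved that on-policy TD converges for linear classes and gave a nonlinear example in which it diverges. Analyses of fitted iteration for general classes usually assume approximate closure under the Bellman operator (Munos & Szepesvári, 2008; Chen & Jiang, 2019). The closest result that we know without this assumption is due to van der Laan & Kallus (2025). They use occupancy weighting to obtain a contraction on closed convex classes, and note that finite-width networks fall outside their argument. Theorem 3.2 applies in their weighted norm. It removes convexity in the realizable population setting, although it does not give their finite-sample guarantees. Ollivier (2018) showed that nonlinear TD is a gradient descent on reversible chains, which does not exclude local minima.

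The stability of TNs has been studied by Zhang et al. (2021), Fellows et al. (2023) and Wu et al. (2025), for linear classes or under regularity and conditioning assumptions. Averaging targets in function space was explored by Anschel et al. (2017) and Fu et al. (2019). The idea of treating $\kappa$ as a free parameter comes from Piché et al. (2023), whose linear results are consistent with Proposition 3.1.

In optimization, a nonconvex projection is known to cost a factor of two in the one-step contraction bound (Oymak et al., 2018). For fitted iteration this gives $2\gamma$, which says nothing once $\gamma\ge1/2$. Lower bounds for value iteration with exact backups have rate $\gamma$ (Goyal & Grand-Clément, 2023; Lee & Ryu, 2023). We know of no earlier lower bound that captures the additional cost of a nonconvex class.

Our upper bound uses a frequency-domain positivity argument in the tradition of Zames (1966) and Lessard et al. (2016). Its starting point is the reciprocal of the generating function of the Faber polynomials. Our lower bound uses the device of revealing one coordinate per query (Nemirovski & Yudin, 1983; Carmon et al., 2020), together with the reverse hypercontractive inequality of Borell (1982).

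## 6 Limitations

1. We count supervised problems rather than gradient steps. Matching the loss of $Q^\pi$ can be computationally hard.
2. The lower bound concerns the model of Section 2. It does not cover multi-step returns from trajectories, methods that inspect the states or the parametrization, or losses that evaluate the trained network at next states. In particular, a period of the original FR algorithm, which refreshes its bootstrap target at every gradient step, is not a single round.
3. The rates are worst cases over classes. Our hard class is very large and has a continuous state space. When $\Sigma$ leaves the disk of radius $\gamma$, the hard problem has next states outside the support of $D$.
4. The algorithms need a known admissible set or contraction factor, so they do not resolve the deadly triad in general.
5. Corollary 3.5 is a large-buffer statement. We do not determine the sample complexity, and we report no experiments.

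## 7 Conclusion

We determined how fast bootstrapping with frozen targets can converge over an arbitrary realizable class accessed as a black box. A rate $\lambda$ for linear classes becomes exactly $2\lambda/(1+\lambda^2)$. On-policy, the optimum is reached by combining an averaged Target Network with Functional Regularization of negative weight. It would be interesting to learn whether negative weights also help networks trained by gradient descent.

**Broader Impact Statement.** The results are mathematical, and we see no specific societal risk arising from them.

## References

- O. Anschel, N. Baram, and N. Shimkin. Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. *ICML*, 2017.
- B. Beckermann. Image numérique, GMRES et polynômes de Faber. *Comptes Rendus Mathématique*, 340, 2005.
- C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.
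- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.
- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
- M. Eiermann. Fields of values and iterative methods. *Linear Algebra and its Applications*, 180, 1993.
- M. Fellows, M. Smith, and S. Whiteson. Why target networks stabilise temporal difference methods. *ICML*, 2023.
- J. Fu, A. Kumar, M. Soh, and S. Levine. Diagnosing bottlenecks in deep Q-learning algorithms. *ICML*, 2019.
- V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 71, 2023.
- L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20, 1992.
- J. Lee and E. Ryu. Accelerating value iteration with anchoring. *NeurIPS*, 2023.
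- L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.
- Y. Liu and X. Yao. Ensemble learning via negative correlation. *Neural Networks*, 12, 1999.
- V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 518, 2015.
- E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, 154, 2006.
- R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 9, 2008.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
- S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Transactions on Information Theory*, 64, 2018.
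- A. Piché, V. Thomas, R. Pardinas, J. Marino, G. M. Marconi, C. Pal, and M. E. Khan. Bridging the gap between target networks and functional regularization. *TMLR*, 2023. arXiv:2106.02613.
- C. Pommerenke. *Univalent Functions*. Vandenhoeck & Ruprecht, 1975.
- J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.
- J. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44, 1999.
- L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025.
- Z. Wu, A. Greenwald, and R. Parr. A unifying view of linear function approximation in off-policy reinforcement learning through matrix splitting and preconditioning. *NeurIPS*, 2025.
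- G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Parts I and II. *IEEE Transactions on Automatic Control*, 11, 1966.
- S. Zhang, H. Yao, and S. Whiteson. Breaking the deadly triad with a target network. *ICML*, 2021.

## A Proofs

### A.1 Supporting lemmas

We use two classical facts from complex analysis (Pommerenke, 1975). First, since $\partial\Sigma$ is locally connected, $\psi$ extends continuously to the unit circle and maps it into $\Sigma$.

Second, let $f$ be holomorphic on the unit disk with $f(0)=1$ and $\operatorname{Re}f\ge0$. By Herglotz's theorem,
$$f(\zeta)=\int\frac{1+\omega\zeta}{1-\omega\zeta}\,d\nu(\omega)\tag{6}$$
for a probability measure $\nu$ on the unit circle. Consequently the Taylor coefficients of $f$ have modulus at most $2$, and $\operatorname{Re}f(\zeta)\ge(1-|\zeta|)/(1+|\zeta|)$.

**Lemma A.1 (Reverse hypercontractivity; Borell, 1982; see also Mossel et al., 2006).** *Let $Z,G$ be independent standard Gaussian vectors in $\mathbb R^n$, let $\alpha\in(0,1)$, and set $Z'=\alpha Z+\sqrt{1-\alpha^2}\,G$. For all Borel sets $A$ and $B$,*
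$$\Pr(Z\in A,\ Z'\in B)\ge\big(\Pr(Z\in A)\Pr(Z'\in B)\big)^{1/(1-\alpha)}.$$

**Lemma A.2 (Crowding out).** *For all $\alpha,\delta\in(0,1)$ and $m'\ge1$, there is an integer $m=m(\alpha,\delta,m')$ such that the following holds in every dimension $n$. Let $Z_0,G_1,\dots,G_m$ be independent standard Gaussian vectors, and set $Z_l=\alpha Z_0+\sqrt{1-\alpha^2}\,G_l$. Let $Z'_1,\dots,Z'_{m'}$ be standard Gaussian vectors, with arbitrary dependence on each other and on the rest. Then for every Borel function $L:\mathbb R^n\to\mathbb R$,*
$$\Pr\Big(\min_{1\le l\le m}L(Z_l)\le\min_{1\le l\le m'}L(Z_l')\Big)\ge1-3\delta.$$

*Proof.* Set $p=\delta/m'$, $p_0=(\delta p)^{1/(1-\alpha)}$ and $m=\lceil\log(1/\delta)/p_0\rceil$. Choose a quantile $c$ with
$$\Pr(L(Z_0)<c)\le p\le\Pr(L(Z_0)\le c).$$
By a union bound, all the $L(Z_l')$ are at least $c$, except with probability $\delta$.

Let $A=\{z:\Pr(L(Z_1)\le c\mid Z_0=z)<p_0\}$. Then $\Pr(Z_0\in A,\ L(Z_1)\le c)<p_0$. If $\Pr(Z_0\in A)\ge\delta$, this contradicts Lemma A.1. Hence $\Pr(Z_0\in A)<\delta$.

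Given $Z_0\notin A$, the $Z_l$ are independent, and all the $L(Z_l)$ exceed $c$ with probability at most $(1-p_0)^m\le\delta$. Adding the three failure probabilities proves the lemma. ∎

### A.2 Proof for Repulsive FR, Theorem 3.2

Put $\beta=1-\tau$, so that $\beta=c\rho$ and $2\tau c=(1-c^2)\rho$. Set $Y_{-1}=0$, which makes the update of $Y_k$ in (4) valid for $k=0$. Write
$$v_k=\bar Q_k-Q^\circ,\qquad w_k=Y_k-Q^\circ,\qquad u_k=\mathcal T\bar Q_k-Q^\circ.$$
Then $w_k=\beta w_{k-1}+\tau u_k$ and $\|u_k\|\le c\|v_k\|$. Define
$$V_k=\|w_{k-1}\|^2+\|v_k-w_{k-1}\|^2,\qquad V_k'=\|w_k\|^2+\|\beta v_k-w_k\|^2.$$
In particular $V_0=\|Q^\circ\|^2$.

**Part 1: The regression.** For every $Q$,
$$\|\beta\bar Q_k+\tau Q-Y_k\|^2=2\tau\,\ell_{k+1}(Q)+\beta\|\bar Q_k-Y_k\|^2.$$
Comparing $Q_{k+1}$ with $Q^\circ$ gives
$$\|v_{k+1}-w_k\|\le\|\beta v_k-w_k\|,\qquad\text{so}\qquad V_{k+1}\le V_k'.\tag{7}$$

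**Part 2: The backup.** Let $z_k=2w_{k-1}-v_k$. The parallelogram law gives
$$2V_k=\|v_k\|^2+\|z_k\|^2,\qquad 2V_k'=\beta^2\|v_k\|^2+\|\beta z_k+2\tau u_k\|^2.$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|\beta z_k+2\tau u_k\|^2\le\rho^2\big(c\|z_k\|+(1-c^2)\|v_k\|\big)^2\le\rho^2\big(\|z_k\|^2+(1-c^2)\|v_k\|^2\big).$$
Since $\beta^2=c^2\rho^2$, we obtain $V_k'\le\rho^2V_k$.

**All together.** By induction, $V_N\le\rho^{2N}V_0$ and $V_N'\le\rho^{2N+2}V_0$. The first two claims follow from $\|w_N\|^2\le V_N'$ and $\|v_N\|^2\le2V_N$. Finally,
$$\tau(Q_N-Q^\circ)=(v_N-w_{N-1})-(\beta v_{N-1}-w_{N-1}),$$
which has norm at most $2\sqrt{V_{N-1}'}$ by (7). ∎

### A.3 Proof for the upper bound, Theorem 3.3

**Part 1: A function with nonnegative real part.** For $|\eta|<1$ and $\mu\in\mathbb C$, define
$$G(\eta,\mu)=\frac{\eta\,(\psi(1/\eta)-\mu)}{\psi'(1/\eta)}.$$
This function is affine in $\mu$ and holomorphic in $\eta$. It satisfies $G(0,\mu)=1$ and $G(\lambda,1)=0$.

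Fix $\mu\in\Sigma$. By convexity, for $t\ge1$ the point $\mu+t(\psi(\xi)-\mu)$ lies outside $\Sigma$. Hence
$$\varphi_t(\xi)=\psi^{-1}\big(\mu+t(\psi(\xi)-\mu)\big)$$
maps $\{|\xi|>1\}$ into itself and fixes infinity. The Schwarz lemma gives $|\varphi_t(\xi)|\ge|\xi|$, with equality at $t=1$. Differentiating $\log|\varphi_t(\xi)|$ at $t=1$ yields $\operatorname{Re}G(1/\xi,\mu)\ge0$.

Now, for $|\zeta|<1$, define
$$\boxed{h(\zeta,\mu)=\frac{\eta-\eta^{-1}+(\eta+\eta^{-1}+\lambda+\lambda^{-1})\,G(\eta,\mu)}{\lambda^{-1}-\lambda},\qquad\eta=\frac{\zeta-\lambda}{1-\lambda\zeta}.}\tag{8}$$
The singularity at $\eta=0$ is removable because $G(0,\mu)=1$. The points $\zeta=0$ and $\zeta=\rho$ correspond to $\eta=-\lambda$ and $\eta=\lambda$. Therefore
$$h(0,\mu)=1,\qquad h(\rho,1)=-1.\tag{9}$$

We claim that $\operatorname{Re}h(\zeta,\mu)\ge0$ for $\mu\in\Sigma$. By (6), it suffices to check this with $G$ replaced by $(1+\omega\eta)/(1-\omega\eta)$, where $|\omega|=1$. We have
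$$\eta-\eta^{-1}+(\eta+\eta^{-1})\frac{1+\omega\eta}{1-\omega\eta}=\frac{2\eta+2\omega}{1-\omega\eta}=2\operatorname{Re}\omega\,\frac{1+\omega\eta}{1-\omega\eta}+2i\operatorname{Im}\omega.$$
The numerator of (8) thus has real part
$$(\lambda+\lambda^{-1}+2\operatorname{Re}\omega)\,\operatorname{Re}\frac{1+\omega\eta}{1-\omega\eta}\ge0,$$
which proves the claim.

**Part 2: The coefficients.** Since $h$ is affine in $\mu$, we may define $a_j$ and $b_j$ by
$$h(\zeta,\mu)=1-2\sum_{j\ge1}(a_j+b_j\mu)\,(\zeta/\rho)^j.\tag{10}$$
They are real because $\psi$ commutes with conjugation. They are absolutely summable because $\rho<1$. By (9), $\sum_j(a_j+b_j)=1$.

Let $M=\gamma P^\pi$, $H_0=I$ and $H_j=-2\rho^{-j}(a_jI+b_jM)$ for $j\ge1$. Let $\mathcal V=\operatorname{span}_{\mathbb C}(\mathcal F\cup\{Q^\pi\})$. Each $f\in\mathcal V$ satisfies $\langle f,Mf\rangle=\mu\|f\|^2$ for some $\mu\in\Sigma$. Applying the consequences of (6) to $h(\cdot,\mu)$ gives
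$$\operatorname{Re}\sum_{j\ge0}\zeta^j\langle f,H_jf\rangle\ge\frac{1-|\zeta|}{1+|\zeta|}\|f\|^2,\qquad|\langle f,H_jf\rangle|\le2\|f\|^2.\tag{11}$$
By polarization and rescaling, $|\langle f,H_jf'\rangle|\le4\|f\|\|f'\|$ for all $f,f'\in\mathcal V$.

**Part 3: One regression.** Let $\Delta_k=Q_k-Q^\pi$, so that $\Delta_k=-Q^\pi$ for $k\le0$. Since the coefficients sum to one and $\mathcal TQ^\pi=Q^\pi$,
$$-2(y_k-Q^\pi)=\sum_{j\ge1}\rho^jH_j\Delta_{k-j}.$$
The assumption on $Q_k$ reads $\|\Delta_k\|^2-2\langle\Delta_k,y_k-Q^\pi\rangle\le\varepsilon^2$. Moving the terms with $j\ge k$ to the right-hand side,
$$\sum_{j=0}^{k-1}\rho^j\langle\Delta_k,H_j\Delta_{k-j}\rangle\le\frac{4\rho^k}{1-\rho}\|\Delta_k\|\|Q^\pi\|+\varepsilon^2.\tag{12}$$

**All together.** Set
$$s=\frac N{N+1},\qquad f_k=(s/\rho)^k\Delta_k,\qquad S^2=\sum_{k=1}^N\|f_k\|^2,\qquad\hat f(\vartheta)=\sum_{k=1}^Nf_ke^{ik\vartheta}.$$
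Multiply (12) by $(s/\rho)^{2k}$ and sum over $k\le N$. By orthogonality of the exponentials and (11), the left-hand side is
$$\sum_{k=1}^N\sum_{j=0}^{k-1}s^j\langle f_k,H_jf_{k-j}\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\sum_{j\ge0}(se^{i\vartheta})^j\langle\hat f,H_j\hat f\rangle\,d\vartheta\ \ge\ \frac{S^2}{2N+1}.$$
The right-hand side is at most $AS+B$, where
$$A=\frac{4\sqrt N\,\|Q^\pi\|}{1-\rho},\qquad B=\frac{\varepsilon^2\rho^{-2N}}{1-\rho}.$$
Hence $S\le3NA+\sqrt{3NB}$. Finally, $\|\Delta_N\|\le(\rho/s)^NS\le e\rho^NS$. The theorem follows from $12e<33$ and $e\sqrt3<5$. ∎

**Closed forms.** For the disk of radius $\gamma$, we have $G=1-\eta\mu/\gamma$. For the interval $[-\gamma,\gamma]$, we have $G=(1+\eta^2-2\eta\mu/\gamma)/(1-\eta^2)$. Substituting in (8) gives, respectively,
$$h=\frac{1+\gamma\zeta}{1-\gamma\zeta}-\frac{(1-\gamma^2)\,\zeta\mu}{\gamma(1-\gamma\zeta)^2}\qquad\text{and}\qquad h=\frac{1+\zeta^2-2\zeta\mu/\gamma}{1-\zeta^2}.$$
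Expanding as in (10), with $\rho=2\gamma/(1+\gamma^2)$ and $\rho=\gamma$ respectively, yields the formulas of Section 4.

### A.4 Proof for the lower bound, Theorem 3.4

For $\sigma\in(\lambda,\rho)$, define
$$q=\sqrt{1-\sigma^2},\qquad\alpha=\frac{\sigma-\lambda}{\lambda q},\qquad p=\frac{\sigma-\lambda}{1-\lambda\sigma}.$$
Then $0<p<\sigma$ and $\alpha>0$. The inequality $\alpha<1$ is equivalent to $\sigma/(1+q)<\lambda$, which is equivalent to $\sigma<\rho$. This is where the value of $\rho$ enters the proof.

Since $2+2\sqrt{1-\rho^2}<4$, we can fix $\sigma$ so close to $\rho$ that
$$\sigma^{N+1}>\tfrac12\rho^{N+1}\sqrt{2+2q}.\tag{13}$$

**Part 1: An operator that reveals one coordinate at a time.** Let
$$U(z)=\frac{z-p}{1-pz},\qquad\phi(z)=\psi(U(z)),\qquad\chi(z)=\alpha+\frac q{1-\sigma z}.$$
Direct calculation gives
$$U(1/\sigma)=1/\lambda,\qquad\chi(z)=(\alpha+q)\frac{1-pz}{1-\sigma z}.$$
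The map $U$ is an automorphism of $\Omega=\{|z|>1\}\cup\{\infty\}$. On $\Omega$, the only pole of $\phi$ is a simple one at $1/p$, where $\chi$ vanishes. The only pole of $\chi$ is a simple one at $1/\sigma$, where $\phi=1$.

Thus $(1-\phi)\chi$ is holomorphic on $\Omega$ and continuous up to the unit circle. It follows that
$$(1-\phi)\chi\ \text{ has no positive Fourier frequencies on the unit circle.}\tag{14}$$

In $L^2$ of the circle with normalized arc length, consider the orthonormal functions
$$e_j=z^j\quad(0\le j\le N),\qquad e_{N+1}=\frac{q\,z^{N+1}}{1-\sigma z}.$$
Identify their real span with $\mathbb R^{N+2}$, and let $S_k=\operatorname{span}(e_0,\dots,e_k)$. Let $M_0$ be the matrix with entries $\langle e_i,\phi e_j\rangle$. It has the following properties.

- It is real, because $\phi$ and the $e_j$ commute with conjugation.
- For a complex unit vector $f$, we have $\langle f,M_0f\rangle=\int\phi|f|^2\in\Sigma$, because $\phi$ maps the circle into the convex set $\Sigma$.
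- It satisfies $\|M_0\|\le\max_{\mu\in\Sigma}|\mu|$, and it is symmetric if $\Sigma\subset\mathbb R$.

Define
$$\theta_*=\chi=(\alpha+q)e_0+\sum_{j=1}^Nq\sigma^je_j+\sigma^{N+1}e_{N+1}.$$
Its squared norm is $1+\alpha^2+2\alpha q<2+2q$. For $1\le k\le N+1$, let $u_k$ be the orthogonal projection of $\theta_*$ on $S_{k-1}$, so that $\|\theta_*-u_k\|=\sigma^k$. For $1\le k\le N$, let
$$\theta_k=(1-\sigma^kz^k)\chi=u_k-\alpha\sigma^ke_k\in S_k.$$
By (14), the function $(1-\phi)\theta_k$ has no frequency above $k$. Projecting on the span of the $e_j$, we conclude that
$$\boxed{(I-M_0)\theta_*\in S_0,\qquad M_0\theta_k\in S_k.}\tag{15}$$

**Part 2: The class and the MDP.** Let $\delta'=\delta/(6N)$. Using Lemma A.2, define successively, for $k=N,\dots,1$,
$$m_k=m\Big(\alpha,\ \delta',\ 1+\sum_{j>k}m_j\Big).$$
Enlarge $\mathbb R^{N+2}$ to $\mathbb R^d$ by adding orthonormal vectors $g_{k,l}$ for $1\le k\le N$ and $1\le l\le m_k$. Pick a real $\mu_0\in\Sigma$ and set $M=M_0\oplus\mu_0I$. The three properties listed for $M_0$ also hold for $M$.

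*Level $k$* consists of the vectors
$$\theta_{k,l}=u_k+\sigma^k\big(-\alpha e_k+\sqrt{1-\alpha^2}\,g_{k,l}\big),\qquad 1\le l\le m_k.$$
Level $N+1$ consists of $\theta_*$ alone. Let $D$ be the standard Gaussian distribution on $\mathbb R^d$, and let $Q_\theta(x)=\theta^\top x$. The class $\mathcal F$ consists of the functions $Q_\theta$ over all levels, ordered by increasing level.

There is a single action, and the reward at $x$ is $x^\top(I-M)\theta_*$. The transitions are as follows.

- If $\Sigma\subset\{|\mu|\le\gamma\}$, let $A=M/\gamma$, so that $\|A\|\le1$. Set $x'=A^\top x+(I-A^\top A)^{1/2}\xi$, with independent standard Gaussian noise $\xi$. Then $D$ is stationary, and the chain is reversible when $A$ is symmetric.
- Otherwise, $x$ moves to a copy $x^+$ in a second layer, and then to an absorbing state with zero reward. Extend the networks by $Q_\theta(x^+)=x^\top M\theta/\gamma$, and by zero at the absorbing state. The reward at $x^+$ is $Q_{\theta_*}(x^+)$.

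In both cases, $\gamma P^\pi Q_\theta=Q_{M\theta}$ on the support of $D$. Hence $Q^\pi=Q_{\theta_*}\in\mathcal F$, $\|Q^\pi\|=\|\theta_*\|$ and $W\subset\Sigma$. Nothing in this construction depends on $n$.

**Part 3: Each round advances at most one level.** Let $X$ be the $n\times d$ matrix with rows $x_i^\top$. Its entries are independent standard Gaussians. Define
$$K_t=S_t\oplus\operatorname{span}\{g_{k,l}:k\le t\}.$$
Let $\mathcal G_t$ be the $\sigma$-field generated by the method's seed, the transition noise, and the vectors $X\theta$ for $\theta\in K_t$.

We first run the method against a *restricted oracle*, which in round $t$ minimizes over levels $1,\dots,t$ only. By (15), the rewards are $\mathcal G_0$-measurable. Also by (15), if $\theta$ has level at most $t$, then both $\theta$ and $M\theta$ lie in $K_t$. The values of $Q_\theta$ at all the $x_i$ and $x_i'$ are therefore $\mathcal G_t$-measurable. By induction, everything observed in the first $t$ rounds is $\mathcal G_t$-measurable, and the loss $L_t$ is determined by $\mathcal G_{t-1}$.

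Now let $\theta$ have level $k\ge t$. The vector $\theta-u_t$ is orthogonal to $K_{t-1}$, and
$$\|\theta-u_t\|^2=\|u_k-u_t\|^2+\|\theta-u_k\|^2=(\sigma^{2t}-\sigma^{2k})+\sigma^{2k}=\sigma^{2t}.$$
Conditionally on $\mathcal G_{t-1}$, every such candidate thus has predictions
$$X\theta=Xu_t+\sigma^tZ_\theta,\qquad Z_\theta\sim\mathcal N(0,I_n).$$
At level $t$, these vectors are
$$Z_{\theta_{t,l}}=\alpha(-Xe_t)+\sqrt{1-\alpha^2}\,Xg_{t,l},$$
where $Xe_t$ and the $Xg_{t,l}$ are independent standard Gaussian vectors.

Apply Lemma A.2 conditionally on $\mathcal G_{t-1}$, with the function $z\mapsto L_t(Xu_t+\sigma^tz)$. Except with probability $3\delta'$, some candidate at level $t$ has a loss no larger than that of every deeper candidate. In that case the true oracle gives the same answer as the restricted one.

By a union bound over the rounds, the true and restricted runs coincide with probability at least $1-\delta/2$.

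**All together.** The output $\hat y$ of the restricted run is $\mathcal G_N$-measurable. Hence
$$X\theta_*-\hat y=b+\sigma^{N+1}Xe_{N+1},$$
where $b$ is $\mathcal G_N$-measurable and $Xe_{N+1}$ is a standard Gaussian vector independent of $\mathcal G_N$. Projecting on a hyperplane orthogonal to $b$ gives
$$\operatorname{err}^2\ge\sigma^{2N+2}\,C_n/n,$$
where $C_n$ is chi-squared with $n-1$ degrees of freedom.

Now $C_n/n\to1$ in probability, and $\|Q^\pi\|<\sqrt{2+2q}$. By (13), there is an $n_0$, independent of the method, such that for $n\ge n_0$ the restricted run has $\operatorname{err}\ge\frac12\rho^{N+1}\|Q^\pi\|$ with probability at least $1-\delta/2$. Combining this with Part 3 proves the theorem. ∎

**Remark (small classes suffice for span methods).** The large levels serve only to defeat arbitrary losses. Consider population least squares with labels in the span of the reward, the past networks and their backups, and take the class $\{Q_{\theta_1},\dots,Q_{\theta_N},Q_{\theta_*}\}$. For $y\in S_{t-1}$ and $t\le k\le N$,
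$$\|\theta_k-y\|^2=\|\theta_*-y\|^2-(1-\alpha^2)\sigma^{2k}.$$
By (15) and induction, round $t$ returns an index of at most $t$. Every output in the span is then at distance at least $\sigma^{N+1}$ from $Q^\pi$, although the class has only $N+1$ members.

### A.5 Proof for Corollary 3.5

The lower bounds follow from Theorem 3.4 with $\delta=1/2$, applied to $\Sigma$, to the disk of radius $\gamma$, and to $[-\gamma,\gamma]$.

For the upper bounds, run (5) on the buffer, with $\mathcal TQ(x_i)$ replaced by $r_i+\gamma Q(x_i')$. Since $\mathcal F$ is finite, there are finitely many possible sequences of at most $N$ networks. For each fixed sequence, the sampled label has conditional mean $y_k(x_i)$ given $x_i$. By the law of large numbers, for each $Q\in\mathcal F$, the difference between the empirical losses of $Q$ and $Q^\pi$ converges to
$$\|Q-y_k\|^2-\|Q^\pi-y_k\|^2.$$
With probability tending to one, no network for which this limit is positive is ever selected. On that event, Theorem 3.3 applies with $\varepsilon=0$.

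The method outputs $\hat y_i=Q_N(x_i)$. Empirical errors converge to population errors uniformly over the finite class, which gives the stated bound. The same argument applied to Algorithm 1, with output $\bar Q_N(x_i)$ and Theorem 3.2, gives the bound $\sqrt2\rho^N$ on-policy.

Finally, for $\Sigma=[-\gamma,\gamma]$, the equation $\psi(1/\lambda)=1$ reads $\gamma(\lambda+1/\lambda)/2=1$, so $\rho=\gamma$. ∎
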